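# Lexicographic Flow and Arithmetic Progressions

Claude

*Autonomous unpublished manuscript*

## Abstract

Kozen's model of bird migration asks for a flow among $n$ sites that lexicographically prefers shorter distances. We ask how many bits integer weights need in order to reduce this to a weighted flow problem, if the weights may depend on the sites but not on the populations. Suppose the sites lie on a line, have polynomially bounded integer coordinates, and determine distinct distances, and suppose the weights are monotone in distance. We show that the worst case is $n^{\alpha+o(1)}$ bits, where $\alpha\in[4/3,11/6]$ is the arithmetic Kakeya exponent for four-term progressions. If equal distances are allowed, or if the sites may lie in the plane, the worst case is $\Theta(n^2)$ bits, with or without monotonicity.

## 1 Introduction

A lexicographic flow problem is a transportation problem whose edges are divided into priority classes, the flow on each class being maximized in turn. Kozen [7] introduced it to model bird migration. There is a set of $n$ sites, the supplies and demands are the populations at the sites on two consecutive days, and shorter edges have higher priority.

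Kozen characterized the weights that reduce every lexicographic flow problem to a weighted one. They grow exponentially with the number of classes, and he judged this prohibitive for the application. His lower bound does not cover the application, however. It uses a different network for each pair of consecutive classes, and those networks have missing edges and forced nodes. In the application the network is complete, its priorities come from geometry, and only the populations change. One could choose weights for the given sites once and use them every day.

We determine how much can be saved in this way. For any $n$ sites, $O(n^2)$ bits per weight suffice. On a line the answer depends on a quantity from additive combinatorics. Let $\kappa(n)$ be the largest number of distinct common differences of four-term arithmetic progressions in a set of $n$ integers. Estimating $\kappa$ is the four-term case of the *arithmetic Kakeya problem* [4, 6]. One has $\kappa(n)=n^{\alpha+o(1)}$ for a constant $\alpha$ between $4/3$ and $11/6$, whose value is unknown.

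Let $B(n,b)$ be the worst-case number of bits needed by weights that are monotone in distance, over sets of at most $n$ sites on a line with $b$-bit integer coordinates and distinct distances. Our main result is that
$$\Omega\big(b\,\kappa(n)\big)\;\le\;B(n,b)\;\le\;O\big(b^2\kappa(n)\big)$$
for $6\log_2 n\le b\le n^{1/12}$. For $b=O(\log n)$ in this range, $B(n,b)$ and $\kappa(n)$ therefore agree up to logarithmic factors. Knowing the sites saves a polynomial factor in the number of bits, and the exponent of that factor is exactly $2-\alpha$.

We also show that the saving can disappear if two distances may be equal, or if the sites may lie in the plane. In each case we construct sites with polynomially bounded integer coordinates that require $\Omega(n^2)$ bits, even if every edge is weighted separately.

The closest earlier work besides [7] is that of Bérczi, Király, Yamaguchi and Yokoi [1]. They show that for matchings any ratio greater than 2 between consecutive weights suffices, and that a path with three edges rules out the ratio 2. Our question comes down largely to how many such paths one point set can chain together. Bounds for a fixed network have been studied for the different problem of preserving shortest paths. There, weights $2^{\Omega(n)}$ were shown to be necessary in [2, 9], and Lin [8] obtained the tight bound $2^{\Theta(n^2)}$. Those constructions choose the graph and its edge lengths freely, whereas here all priorities are determined by the positions of $n$ points.

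Section 2 gives the definitions. Section 3 gives local conditions on the weights. Section 4 proves the main result, and Section 5 contains the two quadratic examples.

## 2 Problem Statement

Let $P$ be a finite set of points, called *sites*, on the line or in the Euclidean plane. The *producers* $U$ and the *consumers* $V$ are disjoint copies of $P$, and the edge set is $E=U\times V$. The *length* of the edge $(u,v)$ is the distance $|uv|$.

Given capacities $c:U\cup V\to\mathbb R_{\ge0}$, a *flow* is a map $f:E\to\mathbb R_{\ge0}$ whose sum over the edges at each node is at most the capacity of that node. A flow is *lex-max* if it maximizes the total on the edges of the smallest length, subject to that the total on the edges of the next length, and so on. The forced nodes (*anchors*) of [7] do not occur in the migration model, and we do not allow them.

We call $P$ *tie-free* if no two unordered pairs of distinct sites are at the same distance.

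### 2.1 Adequate Weights

A *weighting* is a map $w:E\to\{1,2,\ldots\}$. Its *size* is $\log_2\max_e w(e)$. A flow is *$w$-max* if it maximizes $\sum_e w(e)f(e)$. Adapting the term from [7], we call $w$ *adequate for $P$* if, for every choice of capacities, the $w$-max flows are exactly the lex-max flows.

A weighting is *monotone* if $w(e)\ge w(e')$ whenever $e$ is no longer than $e'$. Equivalently, $w(u,v)=\omega(|uv|)$ for a nonincreasing function $\omega:[0,\infty)\to\{1,2,\ldots\}$. The weights of [1, 7] are monotone in this sense.

For each tie-free $P\subseteq\{0,\ldots,2^b-1\}$ with $|P|\le n$, consider the least size of a monotone weighting adequate for $P$. Define $B(n,b)$ to be the maximum of these sizes.

**Lemma 2.1** *Every set of $n$ sites has an adequate monotone weighting of size at most $n^2$.*

*Proof.* Let $E_1,\ldots,E_k$ be the classes of edges of equal length, longest first. Give $E_i$ the weight $w_i=\prod_{j<i}(1+|E_j|)\le 2^{n^2}$. All lex-max flows have the same weight.

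Suppose $f$ is lex-max and $g$ is not. By [7, Lemma 3.1], applied after deleting the nodes of capacity zero, $f-g$ is a sum of lexicographically nonnegative path and cycle flows, at least one of them lexicographically positive. Each summand takes values in $\{0,\pm\gamma\}$ for some $\gamma>0$. If its total on every class is zero, its weight is zero. Otherwise, let $i$ be the largest index of a class with nonzero total. Its weight is then at least $\gamma(w_i-\sum_{j<i}|E_j|w_j)=\gamma$. Thus $f$ is heavier than $g$. □

Capacities in [7] are strictly positive. This makes no difference.

**Lemma 2.2** *If the $w$-max flows are exactly the lex-max flows for all strictly positive capacities, then $w$ is adequate.*

*Proof.* Let $w^*$ be the weighting of Lemma 2.1. Let $\mu(c)$ and $\mu^*(c)$ be the maximum weights of a flow under $w$ and $w^*$. By linear programming duality, each is the minimum of finitely many linear functions of $c$.

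Fix $c\ge0$ and put $c'=c+\varepsilon\mathbf 1$. For small $\varepsilon>0$, a linear function attaining the minimum at $c'$ also attains it at $c$. Hence $\mu(c+c')=\mu(c)+\mu(c')$, and likewise for $\mu^*$.

Let $g'$ be lex-max for $c'$. It is both $w$-max and $w^*$-max. For either weighting, a flow $g$ is therefore optimal for $c$ iff $g+g'$ is optimal for $c+c'$. Since $c+c'$ is strictly positive, the latter condition is the same for $w$ and $w^*$. □

### 2.2 Progressions

A *difference* of a set $A\subseteq\mathbb Z$ is an integer $d\ge0$ such that $a,a+d,a+2d,a+3d\in A$ for some $a$. Let $\kappa(n)$ be the largest number of differences of a set of at most $n$ integers. We collect some standard facts.

**Lemma 2.3**

(i) $\kappa(n)\le n^{11/6}$ *and* $\kappa(n)=\Omega(n^{4/3})$.

(ii) *For each fixed positive integer $C$,* $\kappa(Cn)=O(\kappa(n))$.

(iii) *The limit $\alpha=\lim_{n\to\infty}\log\kappa(n)/\log n$ exists.*

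*Proof.* Katz and Tao [6] proved the following. If $G\subseteq\mathbb Z^2$ and each of $x$, $y$, $x+y$ takes at most $n$ values for $(x,y)\in G$, then $x-y$ takes at most $n^{11/6}$ values. Applying this to the pairs $(a+2d,a)$ gives the upper bound in (i).

The lower bound is a discrete form of the classical construction of Besicovitch sets. For $\epsilon_0,\ldots,\epsilon_{4m-1}\in\{0,1\}$, put $d=\sum_i\epsilon_i2^i$ and $a=-\sum_i(i\bmod4)\epsilon_i2^i$. For $0\le j\le3$, the number $a+jd$ does not depend on the digits $\epsilon_i$ with $i\equiv j\pmod 4$. Hence $\kappa(4\cdot8^m)\ge16^m$.

For (ii), if $n\ge4$, a random $n$-element subset of a $Cn$-element set contains a given progression with probability at least $(4C)^{-4}$.

For (iii), the set $A+MA'$ with $M$ large shows that $\kappa(nn')\ge\kappa(n)\kappa(n')$. Since $\kappa$ is nondecreasing, $\log\kappa(n)/\log n$ converges to its supremum. □

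A recent computer-assisted result [3] lowers the bound on $\alpha$ from $11/6$ to $1.827$. We do not use it.

## 3 Exchange Conditions

The next lemma is a strict form of Hoffman's criterion [5] for the greedy algorithm to solve a transportation problem. Two edges are *adjacent* if they have the same producer or the same consumer.

**Lemma 3.1** *Every adequate weighting satisfies the following conditions.*

(a) *Of two adjacent edges of different lengths, the shorter is strictly heavier. Adjacent edges of equal length have equal weight.*

(b) *If $|uv|<|uv'|$ and $|uv|<|u'v|$, then*
$$w(u,v)+w(u',v')>w(u,v')+w(u',v).$$

*If $P$ is tie-free, then every weighting satisfying* (a) *and* (b) *is adequate.*

*Proof.* For necessity, give capacity 1 to the three or four nodes involved and 0 to all others. Condition (a) is immediate. In (b), the shortest of the four edges are among $(u,v)$ and $(u',v')$. The only lex-max flow thus puts one unit on each of these two edges, and it must outweigh the flow on the other two.

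Now let $P$ be tie-free, so that adjacent edges have different lengths, and fix the capacities. Let $f$ be the greedy flow, which considers the edges in order of increasing length and puts as much as possible on each. Let $g\ne f$ be a flow, and let $e=(u,v)$ be any shortest edge on which they differ. Then $g(e)<f(e)$. It follows that $f$ is the only lex-max flow.

Under $g$, the node $u$ either has spare capacity or sends flow along a longer edge $(u,v')$. Similarly, $v$ either has spare capacity or receives flow along a longer edge $(u',v)$. Increase $g(e)$ by a small $\varepsilon$. At each endpoint without spare capacity, decrease the longer edge by $\varepsilon$. If both were decreased, increase $g(u',v')$ by $\varepsilon$.

The result is a flow. It is heavier than $g$ by positivity of $w$, by (a), or by (b), according as zero, one or two edges were decreased. Hence $f$ is also the only $w$-max flow. □

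## 4 Sites on a Line

### 4.1 Overview of the Argument

Condition (b) forces weights to double, roughly speaking, when the path $v',u,v,u'$ has three nearly equal edges and its ends are far apart. On a line, such a path is nearly an arithmetic progression. For the upper bound, we show that few such paths can have their lengths in disjoint ranges, and that a decreasing convex function of distance satisfies all other instances of (b). For the lower bound, each difference of a suitable set forces a jump in the weights, and further instances of (b) multiply the jump by $2^{\Omega(b)}$.

### 4.2 Bridges

Let $P\subseteq\{0,\ldots,2^b-1\}$ with $|P|\le n$. A *bridge* is a quadruple of sites $p_0<p_1\le p_2<p_3$ whose middle gap $d=p_2-p_1$ is smaller than both outer gaps $p_1-p_0$ and $p_3-p_2$. Let $d^*$ be the larger outer gap. The *span* of the bridge is the set of integers $\{d+1,\ldots,d^*\}$.

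**Lemma 4.1** *Any family of bridges with pairwise disjoint spans has at most $2b\,\kappa(7n)$ members.*

*Proof.* Fix $h\in\{1,2,4,\ldots,2^{b-1}\}$ and consider the members with $h\le d^*-d<2h$. It suffices to show that there are at most $2\kappa(7n)$ of them. Write $\bar p=\lfloor p/h\rfloor$ and let
$$A=\{\bar p+i\mid p\in P,\ -3\le i\le3\},\qquad |A|\le7n.$$

For each such bridge, $2p_1-p_2-p_0$ and $p_3-2p_2+p_1$ lie in $(0,2h)$. Therefore the integers $2\bar p_1-\bar p_2-\bar p_0$ and $\bar p_3-2\bar p_2+\bar p_1$ lie in $(-2,4)$. It follows that $A$ contains the progression
$$2\bar p_1-\bar p_2,\quad\bar p_1,\quad\bar p_2,\quad2\bar p_2-\bar p_1.$$

Its difference $\bar d=\bar p_2-\bar p_1$ satisfies $|\bar d-d/h|<1$. Since the spans are disjoint, the middle gaps of two of these bridges differ by at least $h$. Thus each value of $\bar d$ arises at most twice. □

### 4.3 Constructing the Weights

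**Lemma 4.2** *If $P\subseteq\{0,\ldots,2^b-1\}$ is tie-free and $|P|\le n$, then $P$ has an adequate monotone weighting of size at most $6b^2\kappa(7n)$. It can be computed in time polynomial in $n$ and $b$.*

*Proof.* We first mark a set of integers meeting every span. While some span contains no marked integer, choose such a span with the least right endpoint and mark that endpoint. The chosen spans are pairwise disjoint. By Lemma 4.1, the marked integers $t_1>\cdots>t_K$ number $K\le2b\,\kappa(7n)$.

Put $D=2^b$ and $Q=D^2$. For integers $0\le x<D$, define
$$\omega(x)=(D-x)^2+\sum_{j=1}^KQ^j\max(t_j-x,0),$$
and let $w(u,v)=\omega(|uv|)$. The function $\omega$ is positive, strictly decreasing and strictly convex. Moreover,
$$\omega(t_j)\le Q+(Q-1)\sum_{1\le i<j}Q^i=Q^j.\tag{4.1}$$
In the same way $\omega(0)\le Q^{K+1}$, so the size is at most $2b(K+1)\le6b^2\kappa(7n)$. There are at most $n^4$ bridges, so the construction takes polynomial time.

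Condition (a) of Lemma 3.1 is clear. For (b), put $d=|uv|$, $d_1=|uv'|$, $d_2=|u'v|$ and $d_3=|u'v'|$, where $d<d_1,d_2$. We need
$$\omega(d)+\omega(d_3)>\omega(d_1)+\omega(d_2).\tag{4.2}$$
Exchanging producers and consumers if necessary, assume $u\le v$. Neither $u'$ nor $v'$ lies in $[u,v]$, which leaves three cases.

1. The sites $u'$ and $v'$ lie on the same side of $[u,v]$. Then $d_3<\max(d_1,d_2)$ and $d<\min(d_1,d_2)$, so (4.2) holds because $\omega$ is strictly decreasing.

2. We have $u'<u\le v<v'$. Then $d+d_3=d_1+d_2$ and $d<d_1,d_2<d_3$, so (4.2) holds by strict convexity.

3. We have $v'<u\le v<u'$. These sites form a bridge, so $d<t_j\le\max(d_1,d_2)$ for some $j$. By the definition of $\omega$ and (4.1),
$$\omega(d)\ge\omega(d+1)+Q^j\ge\omega(d+1)+\omega(t_j)\ge\omega(d_1)+\omega(d_2).$$
Since $\omega(d_3)>0$, (4.2) follows. □

### 4.4 Forcing Large Weights

We need a set with many differences whose elements are small. The following argument is taken from Green and Ruzsa [4, proof of Proposition 2.1].

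**Lemma 4.3** *Let $N=\kappa(m)\ge45$. There are a set $A\subseteq\{0,\ldots,4N-1\}$ with $|A|\le16m$ and a set $\Delta\subseteq\{1,\ldots,N-1\}$ of differences of $A$ such that $|\Delta|\ge N/10$ and $\max\Delta<3\min\Delta$.*

*Proof.* Let $A_0$ have at most $m$ elements and $N$ differences. For $\theta$ uniform in $(0,1)$, put $\psi(x)=\lfloor N\theta x\rfloor\bmod N$. Two distinct integers have the same image with probability at most $2/N$. So for some $\theta$, at most $3N$ ordered pairs of differences, including the equal pairs, have the same image. By Cauchy–Schwarz, the differences have at least $N/3$ distinct images.

Let $A$ consist of the integers in $[0,4N)$ that are congruent modulo $N$ to some $\psi(x)-i$ with $x\in A_0$ and $0\le i\le3$. Then $|A|\le16m$. For $0\le j\le3$, the number $\psi(a+jd)-\psi(a)-j\psi(d)$ is congruent to one of $0,\ldots,j$. Hence $\psi(d)$ is a difference of $A$ whenever $d$ is a difference of $A_0$.

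At most $N/9+1$ of these images are less than $N/9$. One of the intervals $[N/9,N/3)$ and $[N/3,N)$ therefore contains at least $N/9-1/2\ge N/10$ of them. Let $\Delta$ be the set of images in that interval. □

**Lemma 4.4** *If $n$ is sufficiently large and $6\log_2n\le b\le n/\sqrt{\kappa(n)}$, then $B(n,b)=\Omega(b\,\kappa(n))$.*

*Proof.* Apply Lemma 4.3 with $m=\lfloor n/96\rfloor$. By Lemma 2.3(ii), $N=\Omega(\kappa(n))$. Put
$$s=\lfloor b/16\rfloor\ge1,\qquad\Lambda=4^{s+1},\qquad q=\lceil\sqrt N\rceil,\qquad\Sigma=\{0\}\cup\{2\cdot4^i\mid1\le i\le s\}.$$
Start with the set of all integers of the forms
$$\Lambda a-2,\quad\Lambda a,\quad\Lambda a+2\qquad(a\in A),$$
$$-\Lambda x-2+\sigma,\quad\Lambda qy+2-\sigma\qquad(0\le x,y<q,\ \sigma\in\Sigma).$$
There are at most $48m+2q(s+1)\le n/2+8s\sqrt N\le n$ of them.

Move these points one at a time, each by a multiple of $n^{-3}$ in $[0,1)$, keeping the set of points already moved tie-free. With $j<n$ points already moved, at most $(2j+1)\binom j2<n^3$ positions are forbidden, so this is possible. Call the result $P$. We refer to its sites by their original positions, noting that every distance has changed by less than 1.

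The diameter of $P$ is less than $6\Lambda N$. After scaling by $n^3$ and translating, its coordinates are nonnegative integers less than $24\cdot4^sn^5\le24\cdot2^{23b/24}\le2^b$. Scaling does not affect adequacy or monotonicity, so we work with $P$ itself.

Let $w(u,v)=\omega(|uv|)$ be monotone and adequate, and put $F=\omega(\Lambda\max\Delta+3)$. Fix $d\in\Delta$ and let $\xi=\Lambda d+3$, so that $\omega(\xi)\ge F$. Define
$$\varphi(t)=\omega(\xi-t)-\omega(\xi),\qquad0\le t\le\Lambda.$$

First we force a jump. Take a progression $a,a+d,a+2d,a+3d$ in $A$, and let
$$v'=\Lambda a-2,\quad u=\Lambda(a+d),\quad v=\Lambda(a+2d),\quad u'=\Lambda(a+3d)+2.$$
Then $|uv|\in(\xi-4,\xi-2)$, both $|uv'|$ and $|u'v|$ lie in $(\xi-2,\xi)$, and $|u'v'|>3\Lambda d+3>\Lambda\max\Delta+3$. Lemma 3.1(b) gives $\omega(\xi-4)+F>2\omega(\xi)$. By integrality,
$$\varphi(4)\ge\omega(\xi)-F+1.\tag{4.3}$$

Next we amplify the jump. Write $d=x+qy$ with $0\le x,y<q$. For $1\le i\le s$, put $\sigma=2\cdot4^i$ and let
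$$u'=-\Lambda x-2,\quad u=u'+\sigma,\quad v'=\Lambda qy+2,\quad v=v'-\sigma.$$
Then $|u'v'|>\xi$, both $|uv'|$ and $|u'v|$ lie in $(\xi-\sigma,\xi-\sigma+2)$, and $|uv|\in(\xi-2\sigma,\xi-2\sigma+2)$. Since $2\sigma=4^{i+1}$ and $\sigma-2\ge4^i$, Lemma 3.1(b) gives $\omega(\xi-4^{i+1})+\omega(\xi)>2\omega(\xi-4^i)$. That is,
$$\varphi(4^{i+1})>2\varphi(4^i).\tag{4.4}$$

By (4.3) and (4.4), for every $d\in\Delta$,
$$\omega(\Lambda(d-1)+3)-F\;\ge\;\varphi(\Lambda)\;\ge\;2^s\big(\omega(\Lambda d+3)-F+1\big).$$
Apply this to the elements of $\Delta$ in decreasing order, using monotonicity to pass from one to the next. We obtain $\max_e w(e)=\omega(0)\ge2^{s|\Delta|}$, and $s|\Delta|=\Omega(b\,\kappa(n))$. □

Lemmas 2.3, 4.2 and 4.4 together give the main result.

**Theorem 4.5** *There are constants $C_1,C_2>0$ such that, for all sufficiently large $n$ and all integers $b$ with $6\log_2n\le b\le n/\sqrt{\kappa(n)}$,*
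$$C_1\,b\,\kappa(n)\;\le\;B(n,b)\;\le\;C_2\,b^2\kappa(n).$$
*The upper limit on $b$ is at least $n^{1/12}$. In particular, if $6\log_2n\le b\le n^{o(1)}$, then adequate monotone weightings for tie-free sets of at most $n$ integers of $b$ bits have worst-case minimum size $n^{\alpha+o(1)}$.*

The condition $b\le n^{o(1)}$ in the last statement is necessary: for $b=\lfloor n^\varepsilon\rfloor$ with $0<\varepsilon\le1/12$, the lower bound is already $n^{\alpha+\varepsilon-o(1)}$. The theorem leaves a factor of $b$ between the two bounds. It also leaves open whether nonmonotone weightings can be smaller for tie-free sets on a line.

## 5 Two Quadratic Examples

We now show that the saving in Lemma 4.2 depends on both distinct distances and a single dimension. The weightings in this section need not be monotone.

### 5.1 Equal Distances on a Line

Equally spaced sites let a unit of spare capacity move without changing the weight. The three edges of a bridge then no longer have to meet.

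**Lemma 5.1** *For each $m\ge2$ there is a set of $10m+2$ integers of absolute value at most $20m^2$ for which every adequate weighting has size at least $m^2-m$.*

*Proof.* Put $L=10m^2$, and let $P$ be the union of
$$S=\{-L+2my\mid0\le y<m\},\qquad X=\{i\mid-2m\le i\le2m\},$$
$$Y=\{L+mi\mid-2m\le i\le2m\},\qquad R=\{2L-2x\mid0\le x<m\}.$$
Call a site of $X$ or $Y$ a *port* if its index $i$ is even, and a *relay* otherwise. We use the ports of $X$, the relays of $Y$ and the sites of $R$ only as producers, and all other sites only as consumers. To *activate* a set of sites is to give them capacity 1 in these roles, all other capacities being 0.

For $t=x+my$ with $0\le x,y<m$, the three edges
$$e^-_t=(-2x,\,-L+2my),\qquad e_t=(2x,\,L-2my),\qquad e^+_t=(2L-2x,\,L+2my)$$
have length $L-2t$. The edge $e^*_t=(2L-2x,\,-L+2my)$ has length $3L-2t$.

A *run* consists of all sites of $X$, or all sites of $Y$, between two ports, inclusive. It has one more port than it has relays. Distances within $X$ or $Y$ are at most $4m^2$, while distances between different sets among $S,X,Y,R$ are at least $7m^2$. So if the active sites of $X$ and of $Y$ form runs, every lex-max flow saturates each active relay using only the edges to its two neighbors.

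This leaves one unit of spare capacity in each run, and that unit can be placed at any port of the run. By Lemma 3.1(a), all edges joining neighbors in $X$, in their assigned roles, have the same weight. The same holds in $Y$. The weight of the flow inside the runs is thus independent of where the spare units are.

Activate the run from $-2x$ to $2x$ and the consumers of $e^-_t$ and $e_t$. A lex-max flow may send the spare unit along either $e^-_t$ or $e_t$. By adequacy, $w(e^-_t)=w(e_t)$. The same argument in $Y$ gives $w(e^+_t)=w(e_t)$. Call this common value $W_t$.

Now let $t<m^2-1$ and write $t+1=x'+my'$ with $0\le x',y'<m$. Activate the run from $-2x$ to $2x'$, the run from $L-2my'$ to $L+2my$, and both endpoints of $e^*_t$. Once the relays are saturated, the unique shortest usable edge is $e_{t+1}$. The lex-max flow uses both spare units on it, and then uses $e^*_t$. The flow that uses $e^-_t$ and $e^+_t$ instead is not lex-max. Hence, with $F=\max_tw(e^*_t)$,
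$$W_{t+1}-F>2(W_t-F).$$

Finally, $e^*_t$ is adjacent to the shorter edge $e^+_x$, and the edges $e^+_0,\ldots,e^+_{m-1}$ share the consumer $L$ and decrease in length. By Lemma 3.1(a), $W_{m-1}-F\ge1$. Therefore $W_{m^2-1}\ge2^{m^2-m}$. □

### 5.2 Distinct Distances in the Plane

In the plane, four parallel lines supply quadratically many nearly equilateral paths. We index them by a square array, and use one extra site per row to pass to the next row. Lin [8, Section 2.2] organizes doublings for shortest paths in a similar array.

**Lemma 5.2** *For each $m\ge2$ there is a tie-free set of $6m+5$ points of $\mathbb Z^2$, with coordinates of absolute value $O(m^7)$, for which every adequate weighting has size at least $m^2$.*

*Proof.* Put $\delta=1/(10m^2)$, $\tau=\delta^2/12$ and $\ell(t)=\sqrt{1+\delta^2t^2}$. For integers $0\le t<10m^2$,
$$4\tau\le\ell(t+1)-\ell(t)\le\delta.\tag{5.1}$$
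For $0\le i,j\le m$, take the points
$$x_i=(1,\,4mi\delta),\qquad r_i=(3,\,4mi\delta),$$
$$s_j=(0,\,-(2j+1)\delta),\qquad y_j=(2-\tau,\,-2j\delta),\qquad y'_j=(2+\tau,\,-(2j+1)\delta).$$
For $1\le i\le m$, also take a point $z_i$ with $|x_iz_i|=\ell(4mi-1)$ and $|x_{i-1}z_i|=\ell(4mi-2)$. It exists because these radii are at least 1 and differ by at most $\delta$, while the centers are $4m\delta$ apart. We use the $x_i$ and $r_i$ as producers and the other points as consumers.

Let $t=4mi+2j$. The lengths $|x_iy_j|<|r_iy_j|$ are within $\tau$ of $\ell(t)$. The lengths $|r_iy'_j|<|x_iy'_j|$ are within $\tau$ of $\ell(t+1)=|x_is_j|$. In each of these two pairs the squared lengths differ by $4\tau$, so the lengths differ by at least $\tau$.

Together with (5.1), this shows that in each of the following sequences, consecutive edges are adjacent and the length drops by at least $\tau$ at every step:
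$$(x_i,y_{j+1}),\ (x_i,y'_j),\ (r_i,y'_j),\ (r_i,y_j),\ (x_i,y_j)\qquad(j<m),\tag{5.2}$$
$$(x_i,y_{j+1}),\ (x_i,s_j),\ (x_i,y_j)\qquad(j<m),\tag{5.3}$$
$$(x_i,y_0),\ (x_i,z_i),\ (x_{i-1},z_i),\ (x_{i-1},y_m)\qquad(i\ge1),\tag{5.4}$$
$$(r_i,s_j),\ (x_m,s_j),\ (x_m,y_0).\tag{5.5}$$

The lengths still decrease if each point moves by less than $\tau/4$. Let $T$ be a large constant multiple of $m^3$. On a square grid of spacing $\tau/(10T)$, each point has a $T\times T$ block of grid positions within that distance. Move the points to such positions one at a time. To keep them distinct and tie-free, each must avoid $O(m^3)$ circles, lines and points, and each of these contains at most $2T$ of its $T^2$ positions. So a position is always available. Scaling gives integer coordinates of absolute value $O(T/\tau)=O(m^7)$.

Let $w$ be adequate for the resulting set, and put $F=\max_{i,j}w(r_i,s_j)$. By Lemma 3.1(a), weights increase strictly along each of (5.2)–(5.5). By Lemma 3.1(b), (5.2) and (5.3),
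$$w(x_i,y_j)+F>w(x_i,s_j)+w(r_i,y_j)>2w(x_i,y_{j+1})\qquad(j<m).$$
Hence $w(x_i,y_0)-F\ge2^m\big(w(x_i,y_m)-F\big)$ for every $i$. By (5.4), $w(x_{i-1},y_m)>w(x_i,y_0)$. By (5.5), $w(x_m,y_0)-F\ge1$. It follows that $w(x_0,y_0)\ge2^{m^2}$. □

Lemma 2.1 matches both examples up to a constant factor.

**Theorem 5.3** *The worst-case minimum size of an adequate weighting is $\Theta(n^2)$ for each of the following classes:*

(i) *sets of at most $n$ sites on a line, with equal distances allowed;*

(ii) *tie-free sets of at most $n$ sites in the plane.*

*This holds whether or not the weighting must be monotone. The lower bounds are attained with integer coordinates bounded by a polynomial in $n$.*

## References

[1] Kristóf Bérczi, Tamás Király, Yutaro Yamaguchi, and Yu Yokoi. Approximation by lexicographically maximal solutions in matching and matroid intersection problems. arXiv:2107.09897, 2021.

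[2] Aaron Bernstein, Greg Bodwin, and Nicole Wein. Are there graphs whose shortest path structure requires large edge weights? In *Proc. ITCS*, LIPIcs 287, 12:1–12:22, 2024.

[3] Atrin Farnamfar. A new record for the Katz–Tao sum–difference exponent. arXiv:2611.19594, 2026.

[4] Ben Green and Imre Z. Ruzsa. On the arithmetic Kakeya conjecture of Katz and Tao. arXiv:1712.02108, 2017.

[5] Alan J. Hoffman. On simple linear programming problems. In *Convexity*, Proc. Sympos. Pure Math. 7, pages 317–327. AMS, 1963.

[6] Nets Hawk Katz and Terence Tao. Bounds on arithmetic projections, and applications to the Kakeya conjecture. *Math. Res. Lett.*, 6:625–630, 1999.

[7] Dexter Kozen. Lexicographic flow. Department of Computer Science, Cornell University, June 2009.

[8] Peiyuan Lin. How many bits do shortest paths require? Integer weights, real aspect ratios and planar boundary sources. arXiv:2612.47681.

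[9] Michael Yi Wang and Nicole Wein. Exponential lower bounds for integer-weighted shortest-paths preservers of DAGs. arXiv:2609.12211, 2026.
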